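# A SHORT PROOF OF THE CHI-SQUARE MIXTURE APPROXIMATION FOR A HIGH DIMENSIONAL COVARIANCE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Wu (2020) showed that the null distribution of their covariance test statistic is within $O(n^{-\delta/(10+4\delta)})$ of a weighted sum of centered $\chi_1^2$ variables, whatever the dimension. Their result assumes a Volterra model of fixed order, innovations with $4+2\delta$ moments for some $0<\delta\le1$, and a variance lower bound. We give a short proof of this theorem, at the same rate, for every order of the model. The proof is self-contained and uses no martingale inequality, fourth moment expansion or Lyapunov condition. Under the same assumptions, it also yields their error bound for the half-sampling estimator.

*AMS 2000 subject classifications:* Primary 62E17; secondary 62H15, 60F05.

*Keywords and phrases:* Gaussian approximation, covariance matrices, hypercontractivity, half-sampling.

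## 1. Introduction

Sums of squares of estimated covariances are a standard tool for testing covariance structure in high dimensions. They are asymptotically normal when the dependence between coordinates is weak, but need not be when a few factors dominate. A mixture of chi-square variables covers both situations. This paper is about the proof of that approximation.

### 1.1. Testing covariance structure

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma=(\sigma_{jk})$. Given a set $\mathcal S$ of index pairs and numbers $\sigma_{jk,0}$, consider

$$H_0:\ \sigma_{jk}=\sigma_{jk,0}\quad\text{for all }(j,k)\in\mathcal S. \tag{1.1}$$

Building on Chen, Zhang and Zhong (2010), Han and Wu (2020) tested (1.1) with an unbiased estimator $\hat T_n$ of $\sum_{\mathcal S}(\sigma_{jk}-\sigma_{jk,0})^2$. Their main result, Theorem 2.1, is the approximation described in the abstract, with $\mathcal S$ the set of off-diagonal pairs. Numbered references to their work follow the manuscript version and its supplement.

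Their proof first establishes a Lyapunov condition for the inner product of two vectors of centered cross products. For the Volterra model of order two, this takes an expansion into eleven kinds of monomials and repeated use of Burkholder's inequality on 55 sums. Higher orders are left to the reader. Rosenthal's inequality then carries the condition into a Lindeberg argument that follows Xu, Zhang and Wu (2014). The terms due to the unknown mean are expanded entry by entry, and anti-concentration is proved in two cases.

Several general results are related. Corollary 2.6 of Xu, Zhang and Wu (2014) and Proposition 9 of Huang et al. (2023) give the same exponent for degenerate U-statistics of order two. Both take the Lyapunov condition as a hypothesis, and neither treats the fourth order statistic $\hat T_n$. Wang and Xu (2022) applied the Lindeberg method to generalized quadratic forms and randomization tests. Faster rates are known under other hypotheses. Liu et al. (2026) found the optimal ones for a fixed law and a fixed kernel with a third moment, with constants that depend on both. Chakraborty and Das (2026) treated norms of Hilbert space valued U-statistics under fourth moment and spectral conditions. We do not improve the rate here.

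### 1.2. The present proof

Three observations remove most of the work.

1. The change caused by replacing one observation is itself a polynomial in independent variables, of bounded total degree and at most quadratic in each variable. One short induction bounds its $(2+\delta)$th moment by its variance. The Lyapunov condition, the expansion and the inequalities of Burkholder and Rosenthal are then unnecessary.
2. The variance assumption of Han and Wu compares the Frobenius norms of two covariance matrices. Read this way, it controls both terms due to the unknown mean through one trace identity.
3. All errors can be measured with the same smooth test function. Anti-concentration is then needed only once, and it follows in one line from the characteristic function.

The tools are classical. The replacement method is due to Lindeberg (1922) and was applied to multilinear forms by Rotar' (1979). The idea of combining it with hypercontractivity comes from Mossel, O'Donnell and Oleszkiewicz (2010), whose invariance principle is the closest antecedent of our argument. We need neither their theory of hypercontractive ensembles nor the inequality of Carbery and Wright (2001), which they and Huang et al. (2023) use. Our moment lemma is a version of the lemma of Bonami (1970), and its first step is known with a sharp constant (Rio (2009)). The orthogonality argument is that of Hoeffding (1948). Bounding concentration by the characteristic function goes back to Esseen (1968); see Choudhary and Kuchibhotla (2026) for finer bounds on Gaussian quadratic forms. Our contribution is the shorter route through these tools. Everything we use beyond textbook facts is proved below.

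### 1.3. Organization of the paper

Section 2 states the results. Appendix A contains the whole proof of the main theorem. Appendix B deduces the half-sampling theorem.

### 1.4. Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $|\cdot|_F$ for the Frobenius norm, and $\|U\|_q=(\mathsf E|U|^q)^{1/q}$. The symbol $\operatorname{ave}$ denotes the average over all distinct values of the indices $i_1,i_2,\dots$ that appear after it. For $x,y\in\mathbb R^p$, put

$$x\odot y=\big(\tfrac12(x_jy_k+x_ky_j)\big)_{(j,k)\in\mathcal S}.$$

## 2. Testing Covariance Structure

### 2.1. Overview

Let $\sigma_0=(\sigma_{jk,0})_{(j,k)\in\mathcal S}$ and define

$$H_{il}=\tfrac12(X_i-X_l)\odot(X_i-X_l)-\sigma_0,\qquad \hat T_n=\operatorname{ave}\langle H_{i_1i_2},H_{i_3i_4}\rangle. \tag{2.1}$$

Multiplying out gives the six terms in (2.2) of Han and Wu (2020), so this is their statistic. Put

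$$W_i=(X_i-\mu)\odot(X_i-\mu)-(\sigma_{jk})_{(j,k)\in\mathcal S},\qquad Z_{il}=(X_i-\mu)\odot(X_l-\mu).$$

Let $\Gamma=\operatorname{Cov}(W_1)$ and $\Lambda=\operatorname{Cov}(Z_{12})$. By independence,

$$\Lambda_{(j,k),(j',k')}=\tfrac12(\sigma_{jj'}\sigma_{kk'}+\sigma_{jk'}\sigma_{kj'}). \tag{2.2}$$

### 2.2. Asymptotic properties

**Assumption 2.1.** *The observations follow the Volterra model*

$$X_{ij}=\mu_j+\sum_{I\subset\{1,\dots,N\},\ 1\le|I|\le d}a_{j,I}\prod_{l\in I}\xi_{il}.$$

*The $\xi_{il}$ are i.i.d. with mean $0$ and variance $1$, and $\|\xi_{11}\|_{4+2\delta}<\infty$ for some $0<\delta\le1$.*

**Assumption 2.2.** *$\Gamma\ne0$, and $|\Lambda|_F\le C_0|\Gamma|_F$ for a constant $C_0$.*

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$, $\delta$, $C_0$ and the law of $\xi_{11}$. In particular, $p$, $N$, $\mathcal S$ and the coefficients may vary freely with $n$.

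**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 and $H_0$ hold, and let $n\ge4$. Let $\lambda_r$ be the eigenvalues of $\Gamma$, let $\eta_r$ be i.i.d. $\chi_1^2$, and put $V=\sum_r\lambda_r(\eta_r-1)/|\Gamma|_F$. Then*

$$\sup_t\left|\mathsf P\left(\frac{n\hat T_n}{|\Gamma|_F}\le t\right)-\mathsf P(V\le t)\right|\le Cn^{-\delta/(10+4\delta)}.$$

**Remark 2.1.** For $\mathcal S=\{(j,k):j\ne k\}$, formula (2.2) gives

$$2|\Lambda|_F^2=\sum_{(j,k),(j',k')\in\mathcal S}\big(\sigma_{jj'}^2\sigma_{kk'}^2+\sigma_{jj'}\sigma_{jk'}\sigma_{kj'}\sigma_{kk'}\big).$$

So Assumption 2.2 is exactly condition (2.7) of Han and Wu (2020), and Theorem 2.1 contains their Theorem 2.1. Their condition $\mathsf E\xi_{11}^3=0$, which they describe as inessential, is not used.

For the block $\mathcal S=\{(j,k):j\le p_1<k\}$, with $\Sigma$ partitioned accordingly, (2.2) gives $2|\Lambda|_F^2\le\operatorname{tr}(\Sigma_{11}^2)\operatorname{tr}(\Sigma_{22}^2)+\operatorname{tr}^2(\Sigma_{12}\Sigma_{21})$. Hence their Theorem A.1, on two subvectors, follows too. □

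**Remark 2.2.** The manuscript proof discards four sums of third moments, $R_{1,3},\dots,R_{1,6}$, on the ground that $\mathsf E\xi_{11}^3=0$. This is valid for $d=1$ but not in general. For $X_1=(\xi_{11},\xi_{12},\xi_{11}\xi_{12})$ with normal innovations, $R_{1,3}=6$. Step 1 below does not need these sums to vanish. □

### 2.3. Estimating the distribution of $n\hat T_n$

Let $m=\lceil n/2\rceil$. For $B\subset\{1,\dots,n\}$, let $\hat T_B$ and $\bar H_B$ be the statistic (2.1) and the vector $\operatorname{ave}H_{i_1i_2}$, computed from the observations indexed by $B$. For $|B|=m$, put

$$T_B^*=m(1-m/n)\big(\hat T_B+\hat T_{B^c}-2\langle\bar H_B,\bar H_{B^c}\rangle\big).$$

The half-sampling estimator of $F(t)=\mathsf P(n\hat T_n\le t)$ is

$$\tilde F(t)=\binom nm^{-1}\sum_{|B|=m}\mathbf 1\{T_B^*\le t\}.$$

The next result contains Theorem 2.2 of Han and Wu (2020).

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 and $H_0$ hold, and let $n\ge8$. Then*

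$$\sup_t\mathsf E|\tilde F(t)-F(t)|^2\le Cn^{-\delta/(10+4\delta)}.$$

## APPENDIX A: PROOF OF THE MAIN RESULT

Put $q=2+\delta$. Translating and rescaling the data, we assume that $\mu=0$ and $|\Gamma|_F=1$.

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_M$ be independent, each either standard normal or distributed as $\xi_{11}$. Let $f$ be a polynomial in these variables, of total degree at most $D$ and of degree at most two in each. Then $\|f\|_q\le K^D\|f\|_2$, where $K$ depends only on $\delta$ and the law of $\xi_{11}$.*

**Proof.** We first show that, for $a,b\in L^q$ with $\mathsf E(b\mid a)=0$,

$$\|a+b\|_q^2\le s^2:=\|a\|_q^2+6\|b\|_q^2. \tag{A.1}$$

Since $q(q-1)\le6$, Taylor's formula gives

$$|a+b|^q\le|a|^q+q|a|^\delta ab+3(|a|+|b|)^\delta b^2.$$

The middle term has mean zero, and $\|a\|_q,\|b\|_q\le s$. By Hölder's inequality, $\|a+b\|_q^q\le s^\delta\|a\|_q^2+3(2s)^\delta\|b\|_q^2\le s^q$. This is (A.1).

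Now use induction on $M$, for all $D$ at once. If $M=0$ or $D=0$, then $f$ is constant. Otherwise, let $(e_\alpha)$ be an $L^2$-orthonormal basis of the span of $\zeta_M$ and $\zeta_M^2-1$. Fix $K$ with $K^2\ge6\sum_\alpha\|e_\alpha\|_q^2$ for both possible laws of $\zeta_M$. This is possible because $\xi_{11}\in L^{2q}$.

Write $f=f_0+\sum_\alpha e_\alpha f_\alpha$. Here $f_0$ and the $f_\alpha$ are polynomials in $\zeta_1,\dots,\zeta_{M-1}$, at most quadratic in each variable, with $\deg f_0\le D$ and $\deg f_\alpha\le D-1$. By (A.1), independence, the Cauchy–Schwarz inequality and the induction hypothesis,

$$
\begin{aligned}
\|f\|_q^2&\le\|f_0\|_q^2+6\Big(\sum_\alpha\|e_\alpha\|_q\|f_\alpha\|_q\Big)^2
\le\|f_0\|_q^2+K^2\sum_\alpha\|f_\alpha\|_q^2\\
&\le K^{2D}\Big(\|f_0\|_2^2+\sum_\alpha\|f_\alpha\|_2^2\Big)=K^{2D}\|f\|_2^2.\qquad\square
\end{aligned}
$$

**Proof of Theorem 2.1.** For independent centered random vectors $U$ and $U'$,

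$$\mathsf E\langle U,U'\rangle^2=\operatorname{tr}\big(\operatorname{Cov}(U)\operatorname{Cov}(U')\big)\le|\operatorname{Cov}(U)|_F\,|\operatorname{Cov}(U')|_F. \tag{A.2}$$

Let $Y_1,\dots,Y_n$ be i.i.d. $N(0,\Gamma)$ and independent of the innovations. For $w=(w_1,\dots,w_n)$, define

$$Q(w)=\frac1{n-1}\sum_{i\ne l}\langle w_i,w_l\rangle.$$

We pass from $n\hat T_n$ to $Q(W)$, then to $Q(Y)$, and then to $V$.

*Step 1: the two ends.* Under $H_0$ we have $H_{il}=\frac12(W_i+W_l)-Z_{il}$, so

$$n\hat T_n=Q(W)-2n\operatorname{ave}\langle W_{i_1},Z_{i_2i_3}\rangle+n\operatorname{ave}\langle Z_{i_1i_2},Z_{i_3i_4}\rangle.$$

In these two averages, each summand integrates to zero in any one of the observations it involves. Two summands are therefore orthogonal unless they involve the same set of observations. By (A.2) and Assumption 2.2, their second moments are at most $C_0$ in the first average and $C_0^2$ in the second. The averages thus have second moments $O(n^{-3})$ and $O(n^{-4})$, and

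$$\|n\hat T_n-Q(W)\|_2\le Cn^{-1/2}. \tag{A.3}$$

At the other end, put $v(y)=|y|^2-\operatorname{tr}\Gamma$ and $G=n^{-1/2}\sum_iY_i$. Each of $v(G),v(Y_1),\dots,v(Y_n)$ has the law of $V$, with mean $0$ and variance $2$. Take $V=v(G)$. Expanding $|G|^2$ gives $(n-1)(Q(Y)-V)=V-\sum_iv(Y_i)$, so

$$\|Q(Y)-V\|_2\le Cn^{-1/2}. \tag{A.4}$$

*Step 2: replacement.* Let $h=n^{-\delta/(5+2\delta)}$, so that

$$h^{-1}n^{-1/2}\le h^{-q}n^{-\delta/2}=\sqrt h=n^{-\delta/(10+4\delta)}. \tag{A.5}$$

Fix a $C^3$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\varphi_t(x)=\psi((x-t)/h)$. By Taylor's formula,

$$\big|\varphi_t(a+b)-\varphi_t(a)-\varphi_t'(a)b-\tfrac12\varphi_t''(a)b^2\big|\le C\min\big(|b/h|^2,|b/h|^3\big)\le C|b/h|^q. \tag{A.6}$$

The function $Q$ is affine in each argument:

$$Q(Y_1,\dots,Y_{i-1},u,W_{i+1},\dots,W_n)=A_i+\langle L_i,u\rangle,\qquad L_i=\frac2{n-1}\Big(\sum_{l<i}Y_l+\sum_{l>i}W_l\Big),$$

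where $(A_i,L_i)$ is independent of $(W_i,Y_i)$. Apply (A.6) with $a=A_i$ and $b=\langle L_i,u\rangle$, once for $u=W_i$ and once for $u=Y_i$. These two vectors have the same mean and covariance matrix, so the two Taylor polynomials have the same expectation.

For the remainders, (A.2) gives $\|b\|_2^2=4/(n-1)$. Each $Y_l$ is linear in its own standard normal variables. Each $W_l$ is a polynomial in its own innovations, of total degree at most $2d$ and at most quadratic in each. Since $L_i$ and $u$ involve disjoint sets of variables, Lemma A.1 applies to $b$ with $D=4d$. It gives $\mathsf E|b|^q\le Cn^{-q/2}$. Summing over $i$,

$$|\mathsf E\varphi_t(Q(W))-\mathsf E\varphi_t(Q(Y))|\le Ch^{-q}n^{-\delta/2}.$$

As $|\varphi_t'|\le C/h$, this bound and (A.3)–(A.5) yield

$$\sup_t|\mathsf E\varphi_t(n\hat T_n)-\mathsf E\varphi_t(V)|\le C\sqrt h. \tag{A.7}$$

*Step 3: removing the smoothing.* Since $\sum_r\lambda_r^2=1$,

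$$|\mathsf Ee^{\mathrm isV}|=\prod_r(1+4\lambda_r^2s^2)^{-1/4}\le(1+4s^2)^{-1/4}\le|2s|^{-1/2}.$$

With $g$ standard normal and independent of $V$, it follows that

$$\mathsf P(|V-t|\le h)\le\sqrt e\,\mathsf Ee^{-(V-t)^2/(2h^2)}=\sqrt e\,\mathsf Ee^{\mathrm ig(V-t)/h}\le\sqrt e\,\mathsf E|2g/h|^{-1/2}\le C\sqrt h. \tag{A.8}$$

Finally, $\varphi_{t-h}(x)\le\mathbf 1\{x\le t\}\le\varphi_t(x)$, and the outer two functions agree when $|x-t|>h$. So (A.7) and (A.8) give $|\mathsf P(n\hat T_n\le t)-\mathsf P(V\le t)|\le C\sqrt h$ for every $t$. By (A.5), this is the theorem. □

## APPENDIX B: PROOF OF THE HALF-SAMPLING RESULT

We keep the normalization and notation of Appendix A. The proof compares two independent splits, a device due to Hoeffding (1952).

**Proof of Theorem 2.2.** Fix $B$ with $|B|=m$. Let $\varepsilon_i=1$ on $B$ and $\varepsilon_i=-1$ on $B^c$, and write $\varepsilon W=(\varepsilon_iW_i)_{i\le n}$.

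*Step 1: reduction to $Q$.* Write $\bar H_B=\bar W_B-\bar Z_B$, where the two averages over $B$ have covariance matrices $\Gamma/m$ and $\Lambda/\binom m2$. Do the same for $B^c$. By (A.2),

$$\|\langle\bar H_B,\bar H_{B^c}\rangle-\langle\bar W_B,\bar W_{B^c}\rangle\|_2\le Cn^{-3/2}.$$

Apply (A.3) to each half as well. Up to an $L^2$ error of order $n^{-1/2}$, we find that $T_B^*$ equals $\sum_{i\ne l}c_{il}\langle W_i,W_l\rangle$. The coefficient $c_{il}$ is $(n-m)/\{n(m-1)\}$ within $B$, is $m/\{n(n-m-1)\}$ within $B^c$, and is $-1/n$ across the halves. In each case $c_{il}=\varepsilon_i\varepsilon_l/(n-1)+O(n^{-2})$. The variables $\langle W_i,W_l\rangle$, $i<l$, are orthonormal, so

$$\|T_B^*-Q(\varepsilon W)\|_2\le Cn^{-1/2}. \tag{B.1}$$

*Step 2: two splits.* Let $B'$ be a second set of size $m$, with signs $\varepsilon'$. Repeat the replacement step of Appendix A for the function $w\mapsto\varphi_t(Q(\varepsilon w))\varphi_t(Q(\varepsilon'w))$. In its $i$th argument $u$, this function has the form $\varphi_t(A+b)\varphi_t(A'+b')$, with $b=\langle L,u\rangle$ and $b'=\langle L',u\rangle$.

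The second order Taylor polynomial in $(b,b')$ again has the same expectation for $u=W_i$ and $u=Y_i$. The remainder is at most $Ch^{-q}(|b|^q+|b'|^q)$, and the signs do not affect the moment bound. Replacing $W$ by $Y$ therefore costs at most $C\sqrt h$.

Since $\varepsilon Y$ has the law of $Y$, (A.4) lets us replace $Q(\varepsilon Y)$ by $v(G_\varepsilon)$, where $G_\varepsilon=n^{-1/2}\sum_i\varepsilon_iY_i$. The same holds for $\varepsilon'$. Put $\rho=n^{-1}\sum_i\varepsilon_i\varepsilon_i'$. On an enlarged probability space we can write

$$G_{\varepsilon'}=\rho G_\varepsilon+\sqrt{1-\rho^2}\,G_0,$$

with $G_0\sim N(0,\Gamma)$ independent of $G_\varepsilon$. The variables $v(G_{\varepsilon'})$ and $v(G_0)$ have variance $2$ and covariance $2(1-\rho^2)$. Thus $\|v(G_{\varepsilon'})-v(G_0)\|_2=2|\rho|$. Together with (B.1) and (A.5), these estimates give

$$\big|\mathsf E\{\varphi_t(T_B^*)\varphi_t(T_{B'}^*)\}-\{\mathsf E\varphi_t(V)\}^2\big|\le C\big(\sqrt h+|\rho|/h\big). \tag{B.2}$$

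The same argument with one factor gives

$$|\mathsf E\varphi_t(T_B^*)-\mathsf E\varphi_t(V)|\le C\sqrt h. \tag{B.3}$$

*Step 3: averaging.* Draw $B$ and $B'$ uniformly, independently of each other and of the data. Then $\mathsf E\varepsilon_1\varepsilon_2=\{(2m-n)^2-n\}/\{n(n-1)\}$, which is at most $1/(n-1)$ in absolute value. Hence

$$\mathsf E\rho^2=n^{-2}\sum_{i,l}(\mathsf E\varepsilon_i\varepsilon_l)^2\le\frac1{n-1},$$

and $\mathsf E|\rho|/h\le C\sqrt h$ by (A.5). Let $F_V(t)=\mathsf P(V\le t)$. Averaging (B.2) and (B.3), and removing the smoothing by (A.8), we obtain

$$
\begin{aligned}
\mathsf E\tilde F(t)^2&=\mathsf P(T_B^*\le t,\ T_{B'}^*\le t)\le F_V(t)^2+C\sqrt h,\\
\mathsf E\tilde F(t)&=\mathsf P(T_B^*\le t)\ge F_V(t)-C\sqrt h.
\end{aligned}
$$

Therefore $\mathsf E|\tilde F(t)-F_V(t)|^2\le C\sqrt h$. Theorem 2.1 allows us to replace $F_V$ by $F$. □
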